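\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\AAA}{{\mathcal A}}
\newcommand{\RRR}{{\mathcal R}}
\newcommand{\TTT}{{\mathcal T}}
\newcommand{\KKK}{{\mathcal K}}
\newcommand{\OOO}{{\mathcal O}}
\newcommand{\LLL}{{\mathcal L}}
\newcommand{\DDD}{{\mathcal D}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ee}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hd}{\mathrm{h}}
\newcommand{\tl}{\mathrm{t}}
\newcommand{\Int}{\mathsf{int}}
\newcommand{\cl}{\mathsf{cl}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Potentially Safe Sets and Recoverability in Hybrid Systems:\\ Free-Flying Loads with Multi-Link Non-Rigid Cables}
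\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a suspended load whose cables can be kept taut forever can also be brought to rest. We consider a point or rigid load, in the plane or in space, carried by any number of lumped-mass cables with any number of links. The vehicles are point masses whose forces range over a compact convex neighbourhood of zero that suffices for hovering, and there are no obstacles, collisions or drag. We prove that a state can be steered to hover with positive margins if, and only if, its cables can be kept taut forever with a force margin and with tensions at least proportional to one plus the squared swing speed. The time needed is linear in that speed. We then show that a constant tension margin is not enough. For a planar cable with three or more links, under explicit conditions on masses and lengths, and for every such force set, the potentially safe set contains a trap with non-empty interior. It can be entered from hover with tensions bounded away from zero, but no safe motion leaves it, and under gravity the kinetic energy of every safe motion in it tends to infinity.
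\end{abstract}

\section{Introduction}

A cable can pull but cannot push. A load hanging from cables with $N$ links in all is therefore a \emph{hybrid system} with $2^N$ locations, and it stays in the location where every link is taut as long as $N$ \emph{mixed constraints}, the nonnegativity of the tensions, are met. The states from which some bounded control meets them for all time form the \emph{admissible set} \cite{DL,ELmixed}, also called the viability kernel \cite{Aubin} or the \emph{potentially safe set} \cite{EL}.

Esterhuizen and L\'evine \cite{EL} constructed the boundary of this set for one mass attached by one link to a cart. They found the set to be disconnected for a heavy cart and connected for a light one, related this to manoeuvrability, and proposed to study higher dimensions, aerial vehicles and automata with more locations. Their example raises a question that is not answered by knowing the boundary: is a potentially safe state \emph{recoverable}, that is, can the load be brought to rest without any link going slack? We study this question for loads carried by free-flying vehicles.

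The question also matters for computation. In high dimension, admissible sets are often replaced by sets of states that can be stopped, as with capturability in legged locomotion \cite{Koolen}. For fully actuated manipulators, equality of the two sets is taken as a hypothesis in \cite[Assumption~2]{VBOC}. A manipulator can slow down along the path that it is following. A load on cables is underactuated and in general cannot.

Lumped-mass cable systems are known to be differentially flat where the tensions do not vanish \cite{Murray,SK,KWS}, and feedback laws have been designed near hover \cite{GLL} and near a given trajectory \cite{KWS}. These results do not say which states can be stopped with a prescribed force bound. Steady rotations of chains are studied in \cite{Pham} with a different, quasi-static, objective.

We obtain three results, which are new to our knowledge.
\begin{itemize}
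\item For mechanical systems without potential on a compact manifold, under two controllability assumptions that do not involve the force bound, safety with a speed-dependent margin implies recoverability (Theorem~\ref{thm:rec}). Safety need only be checked on a horizon linear in the initial speed, and the recovery time is of the same, optimal, order.
\item This applies to point and rigid loads carried in uniform gravity by point-mass vehicles, for any number of cables and links (Theorem~\ref{thm:rig}). The set of states that are safe with a margin is thus connected, and its homotopy type does not depend on the force bound as long as hovering is possible.
\item The conclusion fails for the admissible set itself, and even for a constant tension margin, however large the force bound (Theorem~\ref{thm:trap}). This is proved for planar cables: for an open set of three-link cables and, for each $N\ge4$, for almost every $N$-link cable near the uniform one.
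\end{itemize}
Time scaling of trajectories is classical \cite{Hollerbach}, and was used in \cite{VBOC} to show that viability kernels of manipulators are star-shaped in the velocity. Our use of it is to steer from a safe motion to ever slower copies of that same motion. The spectral argument behind the trap is the one underlying Brammer's theorem on positive controls \cite{Brammer}.

Section~\ref{sec:general} contains the general theorem and Section~\ref{sec:rig} applies it to cables. The trap is constructed in Section~\ref{sec:trap}. Section~\ref{sec:disc} gives physical interpretations and Section~\ref{sec:concl} lists open questions. A standard steering lemma is proved in the appendix.

\section{Recoverability in Mechanical Systems with Mixed Constraints}\label{sec:general}

\subsection{Homogeneous Systems with Mixed Constraints}

Let $Q$ be a compact connected Riemannian manifold without boundary, and write $x=(q,v)\in TQ$. We consider
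\begin{align}
&\dot q=v,\qquad \nabla_t v=B(q)u, \label{eq:dyn}\\
&u(t)\in U \quad\text{a.e.}, \label{eq:U}\\
&\tau_i(x,u)\triangleq\alpha_i(q)(v,v)+\beta_i(q)u\ge0\quad\text{a.e.},\quad i=1,\dots,N. \label{eq:tau}
\end{align}
Here $\nabla_t$ is the covariant derivative, $\alpha_i(q)$ is a quadratic form, $B(q)$ and $\beta_i(q)$ are linear, and all depend smoothly on $q$. We call the $\tau_i$ \emph{tensions}. The set $U\subset\RR^m$ is compact and convex, with
$$\{|u|\le r\}\subset U\subset\{|u|\le R\},\qquad r>0,\quad R\ge1 .$$

A \emph{motion} is a solution $(x,u)$ of \eqref{eq:dyn} with $u$ measurable and locally bounded. It is \emph{admissible} if it satisfies \eqref{eq:U} and \eqref{eq:tau}. A motion on a compact interval is \emph{strictly taut} if its tensions are a.e.\ bounded below by a positive constant, whether or not \eqref{eq:U} holds. We set
$$\Sigma\triangleq\{x:\ \exists u\in\RR^m,\ \tau_i(x,u)>0\ \forall i\},\qquad
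\nu(x)\triangleq\sqrt{1+|v|^2},\qquad \gamma\triangleq\max_{Q\times U}|B(q)u| .$$
The set $\Sigma$ is open and does not depend on $U$. Under \eqref{eq:U}, both $|v|$ and $\nu$ are $\gamma$-Lipschitz in time.

For $\lambda>0$ let $S_\lambda(q,v)\triangleq(q,\lambda v)$. If $(x,u)$ is a motion, so is its \emph{dilation by $\lambda$},
$$t\mapsto\big(S_\lambda x(\lambda t),\ \lambda^2u(\lambda t)\big),$$
whose tensions are multiplied by $\lambda^2$. The \emph{reversal} $t\mapsto(q(-t),-v(-t),u(-t))$ is also a motion, with the same tensions.

We assume:
\begin{description}
\item[(A2.1)] Along every strictly taut motion on $[0,h]$, $h>0$, the linearisation of \eqref{eq:dyn} is controllable on $[0,h]$.
\item[(A2.2)] For all $x_0,x_1\in\Sigma$ there is a strictly taut motion of positive duration from $x_0$ to $x_1$.
\item[(A2.3)] There are $x^*=(q^*,0)$ and $u^*\in\Int(U)$ with $B(q^*)u^*=0$ and $\tau_i(x^*,u^*)>0$ for all $i$.
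\end{description}

\subsection{The Admissible and Recoverable Sets}

\begin{definition}
A motion has \emph{margin} $\delta\in(0,1)$ if
\begin{equation}\label{eq:margin}
u(t)\in(1-\delta)U\quad\text{and}\quad\tau_i(x(t),u(t))\ge\delta\,\nu(x(t))^2\qquad\text{for a.e. $t$ and all $i$.}
\end{equation}
The \emph{admissible set} $\AAA$ consists of the initial states of admissible motions on $[0,\infty)$. The \emph{recoverable set} $\RRR$ consists of the states from which an admissible motion reaches $x^*$ in finite time. The sets $\AAA_+$ and $\RRR_+$ are defined in the same way, using only motions that have some margin.
\end{definition}

By (A2.3) the state can stay at $x^*$ with a margin, so $\RRR\subset\AAA$ and $\RRR_+\subset\AAA_+$. We first deal with slow states.

\begin{proposition}\label{prop:slow}
Assume (A2.1) to (A2.3), and let $\KKK\subset\Sigma$ be compact. There are $R_1\geq 1$ and $w_*\in(0,1)$ such that, for all $z\in\KKK$ and $w\in(0,w_*]$, some motion leads from $S_wz$ to $x^*$ in time at most $R_1/w$, with $u\in\frac12U$, $|v|\le wR_1$ and $\tau_i\ge w^2/R_1$.
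\end{proposition}

\begin{proof}
By (A2.2), each $z\in\KKK$ is joined to $x^*$ by a strictly taut motion. By Lemma~\ref{lem:steer} of the appendix, so is a neighbourhood of $z$, with uniform bounds. Covering $\KKK$ by finitely many neighbourhoods, we find $R_1$ such that duration, input and speed are at most $R_1$, and the tensions are at least $1/R_1$. Choose $w_*<1$ with $w_*^2R_1\le r/2$, dilate by $w$, and note that $S_wx^*=x^*$.
\end{proof}

\subsection{The Recovery Theorem}

\begin{theorem}\label{thm:rec}
Assume (A2.1) to (A2.3). For every $\delta\in(0,1)$ there are $C>0$ and $\delta'\in(0,1)$ with the following property. If a motion with margin $\delta$ starts at $x_0$ and is defined on $[0,C\nu(x_0)]$, then a motion with margin $\delta'$ leads from $x_0$ to $x^*$ in time at most $C\nu(x_0)$.
\end{theorem}

\begin{proof}
Call the given motion $(x,u)$ the \emph{reference}. Its speed may well increase. All constants below depend only on the system and on $\delta$.

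\emph{Step 1: normalised windows.} Put $t_0=0$, $\nu_n=\nu(x(t_n))$ and $t_{n+1}=t_n+1/\nu_n$. Step~3 will show that the reference is defined on all the windows $[t_n,t_{n+1}]$ that we use. On such a window $|\nu(x(t))-\nu_n|\le\gamma/\nu_n$. As $\nu\ge1$, this gives
\begin{equation}\label{eq:ratio}
\frac1{1+\gamma}\le\frac{\nu(x(t))}{\nu_n}\le1+\frac{\gamma}{\nu_n^2}\le 1+\gamma .
\end{equation}
Dilating the window by $1/\nu_n$ gives a motion on $[0,1]$,
$$z_n(s)=S_{1/\nu_n}x(t_n+s/\nu_n),\qquad \hat u_n(s)=\nu_n^{-2}u(t_n+s/\nu_n).$$
Its initial speed is at most $1$, its speed is always at most $1+\gamma$, its input is bounded by $R$, and its tensions are at least $\delta_1\triangleq\delta/(1+\gamma)^2$. Letting $s\to0$ along a suitable sequence shows that $z_n(0)$ belongs to the compact set
$$\KKK\triangleq\{z:\ |v|\le1,\ \exists u,\ |u|\le R,\ \tau_i(z,u)\ge\delta_1\ \forall i\}\subset\Sigma .$$
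Let $R_1$ and $w_*$ be given by Proposition~\ref{prop:slow} for this set.

By Lemma~\ref{lem:steer} there are $K>0$ and $\eta_*\in(0,\frac12]$, independent of $n$ and of the reference, such that for each $\eta\in[0,\eta_*]$ some motion on $[0,1]$ leads from $z_n(0)$ to $S_{1-\eta}z_n(1)$, with input within $K\eta$ of $\hat u_n$, tensions at least $\delta_1/2$, and speed at most $2+\gamma$. We call it the \emph{$\eta$-modified window}.

\emph{Step 2: passing to slower copies.} Let
$$\theta\triangleq w_*^2\min\Big(\eta_*,\frac{\delta r}{2K}\Big),\qquad \ee_0=1 .$$
Suppose that the state has been steered to $S_{\ee_n}x(t_n)=S_{w_n}z_n(0)$, where $\ee_n\in(0,1]$ and $w_n\triangleq\ee_n\nu_n$. If $w_n\le w_*$, we stop. Otherwise we put
$$\eta_n=\theta/w_n^2\le\eta_*,\qquad \ee_{n+1}=(1-\eta_n)\ee_n,$$
and follow the $\eta_n$-modified window dilated by $w_n$. This takes time $1/w_n$ and ends at $S_{\ee_{n+1}}x(t_{n+1})$.

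The input used differs from a value of $\ee_n^2u\in(1-\delta)U$ by at most $w_n^2K\eta_n=K\theta\le\delta r/2$. By convexity it lies in $(1-\delta/2)U$. Moreover,
$$\frac{\tau_i}{\nu^2}\ge\frac{w_n^2\delta_1/2}{1+(2+\gamma)^2w_n^2}\ge\frac{\delta_1/2}{w_*^{-2}+(2+\gamma)^2}.$$
All these pieces therefore have a common margin.

\emph{Step 3: the procedure stops.} Suppose that $w_0,\dots,w_{n-1}>w_*$. For $j<n$,
$$\ee_{j+1}^2\le(1-\eta_j)\ee_j^2=\ee_j^2-\theta\nu_j^{-2}.$$
Summing these inequalities, and then using \eqref{eq:ratio}, we obtain
\begin{equation}\label{eq:sum}
\sum_{j<n}\nu_j^{-2}\le\frac1\theta,\qquad \max_{j\le n}\nu_j\le\nu_0\prod_{j<n}(1+\gamma\nu_j^{-2})\le\nu_0e^{\gamma/\theta}.
\end{equation}
With $L\triangleq e^{\gamma/\theta}/\theta$ it follows that $t_n=\sum_{j<n}\nu_j\nu_j^{-2}\le L\nu_0$. Hence $t_{n+1}\le(L+1)\nu_0$, and by induction every window that we need is available if $C\ge L+1$.

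The bounds \eqref{eq:sum} also give $n\le\nu_0^2e^{2\gamma/\theta}/\theta$. So there is a first index $n$ with $w_n\le w_*$. The time spent until then is
$$\sum_{j<n}\frac1{w_j}=\frac1\theta\sum_{j<n}\nu_j(\ee_j-\ee_{j+1})\le L\nu_0 .$$

\emph{Step 4: arrival.} Since $w_0\ge1>w_*$ we have $n\ge1$, and \eqref{eq:ratio} gives $w_n\ge w_*/(2+2\gamma)$. Proposition~\ref{prop:slow} leads from $S_{w_n}z_n(0)$ to $x^*$ in time at most $(2+2\gamma)R_1/w_*$, with a margin independent of the reference. We may take $C=L+1+(2+2\gamma)R_1/w_*$.
\end{proof}

\begin{corollary}\label{cor:rec}
Assume (A2.1) to (A2.3).
\begin{enumerate}
\item[(i)] $\AAA_+=\RRR_+$. This set also consists exactly of the initial states of motions on $[0,\infty)$ that have bounded speed and satisfy $u\in(1-c)U$ and $\tau_i\ge c$ for some $c\in(0,1)$.
\item[(ii)] Every state of $\AAA_+$ can be steered, with a margin, to every $(q,v)$ such that $(q,-v)\in\AAA_+$.
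\item[(iii)] $\AAA_+$ is open and connected, and its inclusion in $\Sigma$ is a homotopy equivalence.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Theorem~\ref{thm:rec} gives $\AAA_+\subset\RRR_+$. A recovery with a margin, followed by rest at $x^*$, is a bounded motion of the stated kind, and every such motion has a margin.

(ii) Go to $x^*$, then follow the reversal of a recovery of $(q,-v)$.

(iii) Openness of $\RRR_+$ follows from Lemma~\ref{lem:steer}, and recoveries are paths to $x^*$ in $\RRR_+$. The inclusion $\AAA_+\subset\Sigma$ is seen as in Step~1 above. The maps $S_\lambda$, $0<\lambda\le1$, preserve both $\Sigma$ and $\AAA_+$. By Proposition~\ref{prop:slow} they carry any compact subset of $\Sigma$ into $\AAA_+$ for small $\lambda$. Thus the relative homotopy groups of $(\Sigma,\AAA_+)$ are trivial, and Whitehead's theorem applies.
\end{proof}

\begin{remark}
No recovery takes less time than $|v|/\gamma$, so the order of the time bound is optimal. The margin on the input is a mild restriction: if an admissible motion on $[0,\infty)$ from $x_0$ satisfies only the tension inequality in \eqref{eq:margin}, dilation shows that $S_\lambda x_0\in\AAA_+$ for all $\lambda<1$, whence $x_0\in\cl(\RRR_+)$. The margin on the tensions is essential, as Section~\ref{sec:trap} will show.
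\end{remark}

\section{Recoverability for a Load Carried by Non-Rigid Cables}\label{sec:rig}

\subsection{Derivation of the Constrained System}

A \emph{rig} in $\RR^d$, $d\in\{2,3\}$, consists of a load and finitely many cables. Each cable starts at a point of the load and is a finite series of massless inextensible links, with a positive point mass at the outer end of each link. The last mass of cable $j$ is its \emph{vehicle}, to which a force $u_j\in\RR^d$ is applied. The vector $u=(u_j)$ ranges over a set $U$ as in Section~\ref{sec:general}, for example a product of balls.

The load is a point mass or a rigid body with positive definite inertia. In the rigid case we require that no non-zero infinitesimal rigid displacement fixes all the attachment points. This means two distinct points if $d=2$, and three non-collinear ones if $d=3$. Gravity is uniform. Obstacles, drag and contacts between parts of the rig are not modelled. These are the models of \cite{KWS} without the attitude dynamics of the vehicles.

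While all $N$ links are taut, a configuration is given by the centre of mass and a \emph{shape} $q\in Q$, where $Q=(S^{d-1})^N$ for a point load and $Q=SO(d)\times(S^{d-1})^N$ for a rigid one. Gravity disappears in a freely falling frame. The kinetic energy is that of the centre of mass plus $\frac12|v|^2$, for a Riemannian metric on $Q$, so Lagrange's equations for the shape have the form \eqref{eq:dyn}. The tensions are the multipliers of the $N$ length constraints, which are independent because the links form a tree. Differentiating these constraints twice gives an invertible linear system for the tensions, with a right-hand side quadratic in $v$ and linear in $u$. They therefore have the form \eqref{eq:tau}.

We say that the rig \emph{can hover} if it has an equilibrium under gravity with all tensions positive and $u^*\in\Int(U)$. This gives (A2.3). For one vehicle with $U$ a ball centred at zero, and non-zero gravity, it means that the maximal force exceeds the total weight.

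\begin{theorem}\label{thm:rig}
Every rig satisfies (A2.1) and (A2.2). Hence Theorem~\ref{thm:rec} and Corollary~\ref{cor:rec} hold for every rig that can hover. Moreover, from any state of $\AAA_+$, and any position and velocity of the centre of mass, such a rig can be brought with a margin to hover at any prescribed place.
\end{theorem}

\subsection{Verifying the Assumptions}

Both assumptions reflect the flatness established in \cite{Murray,SK,KWS}. We prove them directly, because (A2.1) concerns measurable inputs and (A2.2) requires that no tension vanish on the way. We prove them for the full system, centre of mass included, which implies them for the shape. For the sake of an induction we allow cables without links, whose force acts directly at the attachment point.

\begin{proof}[Proof of (A2.1)]
Let $p_j$ be the point where $u_j$ acts. For fixed $u(\cdot)$ the system is Hamiltonian, with Hamiltonian equal to the kinetic energy minus $\sum_ju_j\cdot p_j$. Let $\Omega$ be the symplectic form. If $X$ solves the linearised equation with input variation $\tilde u$, and $Y$ solves it with zero input variation, then, up to the sign convention for $\Omega$,
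$$\frac{d}{dt}\Omega(X,Y)=\sum_j\tilde u_j\cdot dp_j(Y).$$
Suppose that the linearisation is not controllable on $[0,h]$. Choose $Y(h)\ne0$ that is $\Omega$-orthogonal to the subspace reachable from $X(0)=0$. Then $dp_j(Y)\equiv0$ for all $j$.

Write $\Delta$ for the first variation along $Y$. Consider a link of length $l$ and tension $\tau$, with unit vector $e$ pointing to its outer mass $m$, located at $p$. In the falling frame
$$m\ddot p=f-\tau e,$$
where $f$ is the pull of the next link outwards, or the input if the mass is a vehicle. Assume that $\Delta p\equiv0$ and $\Delta f=0$ a.e., which is true for a vehicle. Then $(\Delta\tau)e+\tau\Delta e=0$ a.e. As $\Delta e\perp e$ and $\tau>0$, we get $\Delta e\equiv0$. So the inner end $p-le$, and the force $\tau e$ exerted on it, also have zero variation.

By induction along each cable, all cable masses and all attachment points have zero variation, and hence so does the load. The configuration part of $Y$ vanishes on $[0,h]$, and therefore so does its velocity part. This contradicts $Y(h)\ne0$.
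\end{proof}

\begin{proof}[Proof of (A2.2)]
A suitable constant input produces a short smooth strictly taut motion through any state of $\Sigma$. It is thus enough to prove the following claim: given smooth strictly taut motions defined near $t=0$ and near $t=1$, some smooth strictly taut motion on $[0,1]$ agrees with them near these two times. We argue by induction on the total number of links.

If there are no links, interpolate the configuration of the load smoothly. The linear map from the applied forces to the generalised force on the load is onto, by the condition on the attachment points. The path is therefore produced by a smooth input. At each time the inputs that produce it form an affine space, so a partition of unity matches this input with the given ones near the ends.

Otherwise, remove one vehicle and its link. The force $f=\tau e$ of this link becomes an input of the smaller rig, applied at a point $p$. Join the two restricted motions by the induction hypothesis. Choose $\sigma\in(0,\frac16)$ such that $f\ne0$ on $[0,3\sigma]\cup[1-3\sigma,1]$, and a smooth cut-off function $\psi$, supported in $(2\sigma,1-2\sigma)$ and equal to $1$ on $[3\sigma,1-3\sigma]$.

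As $d\ge2$, the curve $f([0,1])$ has measure zero. So there are arbitrarily small $c\in\RR^d$ for which $f+\psi c$ vanishes nowhere. Using this input changes the state at time $1-2\sigma$ by $O(|c|)$. By (A2.1) for the smaller rig, density of test functions in $L^1$, and the inverse function theorem, a smooth input correction of size $O(|c|)$, supported in $(1-2\sigma,1-\sigma)$, restores the state at time $1-\sigma$. For small $c$, the new motion of the smaller rig is strictly taut and its input $f$ vanishes nowhere.

Now put the vehicle back at $p+lf/|f|$, and define its input by Newton's law. The restored link has tension $|f|>0$, and the motion is unchanged near both ends.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:rig}]
Once $x^*$ is reached, the input $u^*$ makes the rig translate uniformly. Apply (A2.1) for the full system and the inverse function theorem along this motion. They show that in unit time, with a margin and with the shape state returning to $x^*$, any sufficiently small increments can be added to the position and velocity of the centre of mass. By Galilean invariance, the allowed size does not depend on that position or velocity. Finitely many such steps cancel the velocity, and finitely many more reach the prescribed place.
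\end{proof}

\section{A Trap in the Admissible Set of the Planar Cable}\label{sec:trap}

\subsection{Steady Rotations with an Unloaded Link}

We now consider one cable in the plane, identified with $\CC$. It has masses $m_0$ (the vehicle), $m_1,\dots,m_N$ (the load) at $p_0,\dots,p_N$. Link $j$ joins masses $j-1$ and $j$ and has length $l_j$. As contacts are not modelled, links may cross.

Fix $k$ with $2\le k\le N-1$. Link $k$ separates two \emph{blocks}: the \emph{head}, with masses $0,\dots,k-1$, and the \emph{tail}, with masses $k,\dots,N$. Straighten each block, and let $\rho_j$ be the abscissa of mass $j$, measured from the centre of mass of its block towards link $k$. Put $\rho_\hd=\rho_{k-1}>0$ and $\rho_\tl=\rho_k>0$. Let $M_\hd,M_\tl$ be the masses of the blocks and $I_\hd,I_\tl$ their moments of inertia $\sum m_j\rho_j^2$. We assume:
\begin{description}
\item[(A4.1)] $|\rho_\hd-\rho_\tl|<l_k<\rho_\hd+\rho_\tl$.
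\end{description}
There is then $\varphi\in(0,\pi)$ such that $n\triangleq(\rho_\hd e^{\ii\varphi}-\rho_\tl)/l_k$ has modulus one. For every $\omega>0$,
\begin{equation}\label{eq:steady}
p_j=\rho_je^{\ii(\omega t+\varphi)}\quad(j<k),\qquad p_j=\rho_je^{\ii\omega t}\quad(j\ge k)
\end{equation}
is a motion in the falling frame with $u=0$. Each block spins freely about the common centre. Thus $\tau_k=0$, while $\tau_j=\omega^2\sigma_j$ for $j\ne k$, where
$$\sigma_j=-\sum_{i<j}m_i\rho_i>0\quad(j<k),\qquad \sigma_j=-\sum_{i\ge j}m_i\rho_i>0\quad(j>k).$$
The lever arm of link $k$ about the centre is $b\triangleq\rho_\tl\im n=\rho_\hd\im(ne^{-\ii\varphi})>0$, and
\begin{equation}\label{eq:b}
b^2=\frac{\big[(\rho_\hd+\rho_\tl)^2-l_k^2\big]\big[l_k^2-(\rho_\hd-\rho_\tl)^2\big]}{4l_k^2}.
\end{equation}

For each block define the matrix $\LLL$ by
$$(\LLL w)_j=\frac1{m_j}\sum\frac{\sigma_a}{l_a}(w_j-w_{j'}),$$
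the sum being over the links $a$ of the block that join mass $j$ to a neighbour $j'$. It is a Jacobi matrix, self-adjoint for the weights $m_j$. By the classical theory \cite{GK}, its eigenvalues $\lambda_0<\lambda_1<\cdots$ are simple, the eigenvector for $\lambda_i$ changes sign exactly $i$ times, and no eigenvector vanishes at an end of the block. The constants give $\lambda_0=0$. Since $\LLL\rho=\rho$ and $\rho$ changes sign once, $\lambda_1=1$. We call the remaining eigenvalues, which exceed $1$, the \emph{bending eigenvalues}.

With $\mu\triangleq M_\hd M_\tl/(M_\hd+M_\tl)$, we further assume:
\begin{description}
\item[(A4.2)] $\kappa\triangleq\mu b^2(1/I_\hd+1/I_\tl)>1/8$.
\item[(A4.3)] The two blocks have no common bending eigenvalue, and $2$ is not a bending eigenvalue.
\end{description}

\begin{proposition}\label{prop:examples}
For $N=3$, (A4.1) to (A4.3) hold in a neighbourhood of the cable with unit lengths and masses $(2,1,1,2)$. For each $N\ge4$ and a suitable $k$, they hold on an open subset of full measure of a neighbourhood of the cable with unit masses and unit lengths.
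\end{proposition}

\begin{proof}
Conditions (A4.1) and (A4.2) are open. In the first case take $k=2$. Then $\rho_\hd=\rho_\tl=I_\hd=I_\tl=\frac23$, $\mu=\frac32$, $b^2=\frac7{36}$ and $\kappa=\frac78$, and there are no bending eigenvalues.

In the second case take $k=\lfloor(N+1)/2\rfloor$. A block of $M$ unit masses has $\rho=(M-1)/2$ at its end, and $I<M^3/12$. So $\rho_\hd+\rho_\tl=(N-1)/2>1$ and $|\rho_\hd-\rho_\tl|\le\frac12$, which gives (A4.1). By \eqref{eq:b}, $b^2\ge3(N+1)(N-3)/64$. The inequality of arithmetic and geometric means now yields
$$\kappa\ge\frac{12b^2}{N+1}\Big(\frac{M_\tl}{M_\hd^2}+\frac{M_\hd}{M_\tl^2}\Big)\ge\frac{48b^2}{(N+1)^2}\ge\frac94\,\frac{N-3}{N+1}\ge\frac9{20}.$$

Being simple, each bending eigenvalue is an analytic function of the masses and lengths of its own block. It is not constant. Indeed, if the interior masses of the block tend to zero, the $\sigma_a$ have positive limits, and the min-max principle, applied to vectors vanishing at both ends, gives $\lambda_2\to\infty$. The parameters of the two blocks are independent, so (A4.3) fails only on finitely many proper analytic subsets.
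\end{proof}

Let $H(x)$ be the angular momentum of the tail about its own centre of mass.

\begin{theorem}\label{thm:trap}
Consider a planar cable satisfying (A4.1) to (A4.3), and any compact convex neighbourhood $U$ of zero with which it can hover. There is an open set $\OOO\subset TQ$ such that $\TTT\triangleq\OOO\cap\AAA$ has the following properties.
\begin{enumerate}
\item[(i)] Every admissible motion on $[0,\infty)$ that starts in $\TTT$ remains in $\TTT$, and $H$ is positive and nondecreasing along it. In particular $\TTT\cap\cl(\RRR)=\emptyset$.
\item[(ii)] If gravity is non-zero, the kinetic energy in the ground frame tends to infinity along every such motion.
\item[(iii)] There is a motion on $[0,\infty)$ that starts at $x^*$, has $u\in\frac12U$ and all tensions bounded below by a positive constant, remains in $\Int(\AAA)$, and enters $\Int(\TTT)$ in finite time. Every state in a non-empty open subset of $\TTT$ starts a motion on $[0,\infty)$ with $u\in\frac34U$ and all tensions bounded below by a positive constant.
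\end{enumerate}
\end{theorem}

The proof occupies the next three subsections.

\subsection{The Linearised Tension}

Let $J(x)$ be the total angular momentum about the centre of mass, and $J_0=I_\hd+I_\tl$. For $u=0$ the flow preserves $J$ and commutes with rotations, which act freely. It thus induces a flow on the manifold $\{J=J_0\}/SO(2)$, for which \eqref{eq:steady} with $\omega=1$ is an equilibrium. Take local coordinates $y\in\RR^{2N-2}$ centred there. Let $\dot y=Fy$ be the linearised flow, and $\Gamma y$ the linearisation of $\tau_k(\cdot,0)$.

\begin{proposition}\label{prop:sign}
There are $\ell,c>0$ such that $\min_{s\in[0,\ell]}\Gamma e^{Fs}y\le-c|y|$ for all $y$.
\end{proposition}

\begin{proof}
\emph{The linearised equations.} Let $T(t)$ be the variation of $\tau_k$. Since $\tau_k=0$ on \eqref{eq:steady}, the variation of the direction of link $k$ does not contribute to the force. Each block therefore behaves as a free block driven at one end by a force $Te$. In the frame that rotates with the block, $e=n$ for the tail and $e=-ne^{-\ii\varphi}$ for the head.

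Consider one block, of mass $M$ and inertia $I$, in that frame. By inextensibility the variation of mass $j$ is $\zeta+\ii w_j$, with $\zeta\in\CC$, $w_j\in\RR$ and $\sum m_jw_j=0$. The sum of Newton's equations is $M(\frac{d}{dt}+\ii)^2\zeta=Te$. Their imaginary parts then read
$$\ddot w_j-w_j+(\LLL w)_j=\Big(\frac{\mathbf 1_{j=\mathrm{end}}}{m_j}-\frac1M\Big)T\im e,$$
where ``end'' is the mass attached to link $k$. Expand $w=\sum_{i\ge1}a_i\phi_i$ in normalised eigenvectors of $\LLL$, with $\phi_1=\rho/\sqrt I$. Then
$$\ddot a_i+(\lambda_i-1)a_i=\phi_i(\mathrm{end})\,T\im e .$$
The displacement of the end in the direction $e$ is $\re(\bar e\zeta)+\sum_{i\ge1}a_i\phi_i(\mathrm{end})\im e$. As link $k$ has constant length, the two such displacements add up to zero.

Let $\xi$ be the sum of the two terms $\bar e\zeta$, and $\chi$ the sum of the two terms with $i=1$. Let $z_\lambda$ be the term belonging to the bending eigenvalue $\lambda$ of either block. We obtain
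\begin{equation}\label{eq:lin}
\Big(\frac d{dt}+\ii\Big)^2\xi=\frac T\mu,\qquad
\ddot\chi=\frac{\kappa T}\mu,\qquad
\ddot z_\lambda+(\lambda-1)z_\lambda=c_\lambda T,\qquad
\re\xi+\chi+\sum_\lambda z_\lambda=0,
\end{equation}
with $c_\lambda=(\phi_i(\mathrm{end})\im e)^2>0$.

Up to non-zero factors, $\xi$ is the relative displacement of the two centres of mass and $\chi$ is the relative rotation of the blocks. The quantities $\xi,\chi,z_\lambda,T$ vanish on a common infinitesimal rotation, so they are linear functions of $y$. If $\xi$, $\chi$ and all $z_\lambda$ vanish identically, the variation is a common rotation. Its angle is constant because $J$ is fixed, and so $y\equiv0$.

\emph{If $T\equiv0$, then $y\equiv0$.} In this case $\xi=(c_0+c_1t)e^{-\ii t}$, $\chi$ is affine in $t$, and $z_\lambda$ is a sinusoid of frequency $\sqrt{\lambda-1}$. By (A4.3) these frequencies are distinct and different from $0$ and $1$. The last equation of \eqref{eq:lin} forces all the terms to vanish.

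\emph{$F$ has no real eigenvalue.} Suppose that a non-zero real solution is proportional to $e^{st}$, $s\in\RR$. Then $T\ne0$, and the equation for $\chi$ gives $s\ne0$. Substitution in the last equation of \eqref{eq:lin} yields
$$\frac{s^2-1}{(s^2+1)^2}+\frac\kappa{s^2}+\sum_\lambda\frac{\mu c_\lambda}{s^2+\lambda-1}=0 .$$
The first two terms add up to
$$\frac{(1+\kappa)s^4+(2\kappa-1)s^2+\kappa}{s^2(s^2+1)^2}.$$
The numerator, as a quadratic in $s^2$, has discriminant $1-8\kappa<0$, so it is positive. The other terms are positive too, which is a contradiction.

\emph{Conclusion.} For $y\ne0$, $T(t)=\Gamma e^{Ft}y$ is thus a non-zero exponential polynomial without real exponents. Hence $T(t)=t^je^{at}(P(t)+o(1))$ as $t\to\infty$, where $P$ is a non-zero real trigonometric sum of mean zero. Being almost periodic, $P$ lies below a negative constant at arbitrarily large times. So $T$ takes a negative value at some positive time. Continuity and compactness of the unit sphere give $\ell$ and $c$.
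\end{proof}

\subsection{Constructing the Trap}

For $J(x)>0$ put $\omega(x)=J(x)/J_0$. When it is defined, let $y(x)$ be the coordinate of the class of $S_{1/\omega(x)}x$. Fix $r_0>0$ such that the closed ball $|y|\le r_0$ lies in the chart.

Consider an admissible motion on $[0,\infty)$ and use the time $s$ given by $ds=\omega\,dt$. We have $\dot J=O(R)$. By the homogeneity of \eqref{eq:dyn} and \eqref{eq:tau}, as long as $|y|\le r_0$ we have, almost everywhere,
\begin{equation}\label{eq:norm}
\frac{dy}{ds}=Fy+O\Big(|y|^2+\frac R{\omega^2}\Big),\qquad
\frac{d\log\omega}{ds}=O\Big(\frac R{\omega^2}\Big),\qquad
0\le\frac{\tau_k}{\omega^2}=\Gamma y+O\Big(|y|^2+\frac R{\omega^2}\Big).
\end{equation}
The constants here, and those chosen below, do not depend on $U$ or on the motion.

Take $r_1>0$ small and then $\Lambda$ large. Suppose that at some instant, labelled $s=0$, we have $|y|\le r_1$ and $\omega^2\ge\Lambda R$. By Gronwall's lemma, on $[0,\ell]$ we have $|y|\le r_0$, $\omega\ge\omega(0)/2$ and
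$$y(s)=e^{Fs}y(0)+O\big(|y(0)|^2+R/\omega(0)^2\big).$$
The last relation of \eqref{eq:norm} and Proposition~\ref{prop:sign} give
$$c|y(0)|\le K_1\big(|y(0)|^2+R/\omega(0)^2\big),$$
with $K_1$ independent of $r_1$ and $\Lambda$. If $r_1\le c/(2K_1)$ and $\Lambda\ge4K_1/(cr_1)$, we conclude that, at every instant of the motion,
\begin{equation}\label{eq:gap}
|y|\le r_1\ \text{ and }\ \omega^2\ge\Lambda R\quad\Longrightarrow\quad|y|\le\frac{2K_1R}{c\,\omega^2}\le\frac{r_1}2 .
\end{equation}

Only link $k$ exerts a torque on the tail about its centre of mass. So $\dot H=\tilde b\,\tau_k$, where $\tilde b$ is the signed lever arm of that link. Both $\tilde b$ and $H/\omega$ are continuous functions of $y$, equal to $b$ and $I_\tl$ at $y=0$. We may suppose that $r_1$ was chosen so small that
\begin{equation}\label{eq:ratchet}
\dot H\ge\tfrac12b\,\tau_k\ge0\quad\text{and}\quad\tfrac12I_\tl\omega\le H\le2I_\tl\omega\qquad\text{whenever }|y|\le r_1 .
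\end{equation}
Define
$$\OOO\triangleq\big\{x:\ J(x)>0,\ |y(x)|<r_1,\ H(x)>2I_\tl\sqrt{\Lambda R}\big\}.$$

\begin{proof}[Proof of Theorem~\ref{thm:trap}, (i) and (ii)]
As long as the motion is in $\OOO$, \eqref{eq:ratchet} shows that $H$ does not decrease and that $\omega^2>\Lambda R$. Then \eqref{eq:gap} gives $|y|\le r_1/2$. The motion therefore never reaches the boundary of $\OOO$. It remains in $\AAA$ by definition, and hence in $\TTT$.

A recovery from a point of $\OOO$, followed by rest at $x^*$, would be such a motion. This is impossible since $H(x^*)=0$. So the open set $\OOO$ does not meet $\RRR$, which proves (i).

If $\int_0^\infty\tau_k\,dt=\infty$, then $H\to\infty$ by \eqref{eq:ratchet}. If the integral is finite, the tail receives a bounded impulse from link $k$ and is otherwise subject only to gravity, so the speed of its centre of mass tends to infinity. This proves (ii).
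\end{proof}

\subsection{Deriving a Control that Enters the Trap}

\begin{proof}[Proof of Theorem~\ref{thm:trap}, (iii)]
We look for a uniformly accelerated version of \eqref{eq:steady}. Let $f_j=\tau_j(p_{j-1}-p_j)/l_j$, with $f_{N+1}=0$ and $f_0=u$. In the falling frame $m_j\ddot p_j=f_j-f_{j+1}$. For large $t$ we try
$$p_j=P_j(\ee)e^{\ii t^2/2},\qquad f_j=t^2\Phi_j(\ee)e^{\ii t^2/2},\qquad\ee=t^{-2},$$
with $P_j$ and $\Phi_j$ smooth near $\ee=0$. Putting $E=\ii-2\ee^2\frac d{d\ee}$ and $\DDD=E^2+\ee E$, we find
$$\ddot p_j=t^2(\DDD P_j)e^{\ii t^2/2},\qquad \DDD P=-P+\ii\ee P+O(\ee^2).$$
The equations of motion with positive tensions become the recursion
\begin{equation}\label{eq:recursion}
\Phi_j=\Phi_{j+1}+m_j\DDD P_j\quad(0\le j\le N),\qquad P_{j-1}=P_j+l_j\frac{\Phi_j}{|\Phi_j|}\quad(1\le j\le N).
\end{equation}
We start it with $P_N=\rho_N+a\ee$, where $a\in\RR$ is to be chosen.

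Along the tail the recursion gives $P_j(0)=\rho_j$ for $j\ge k$, and $\Phi_j(0)=\sigma_j>0$ for $j>k$. It is thus smooth down to $\Phi_k$, but $\Phi_k(0)=0$. We compute $\Phi_k'(0)$.

For $j>k$, the derivative of $\Phi_j/|\Phi_j|$ at $0$ is purely imaginary. So $\re P_j'(0)=a$ throughout the tail, and $\re\Phi_k'(0)=-M_\tl a$. Next, $P_{j-1}-P_j$ is parallel to $\Phi_j$, so summation by parts gives
$$\im(\bar P_k\Phi_k)=\sum_{j\ge k}m_j\im(\bar P_j\DDD P_j)=\ee I_\tl+O(\ee^2).$$
Hence $\im\Phi_k'(0)=I_\tl/\rho_\tl=(I_\tl/b)\im n$. Choosing $a=-I_\tl\re n/(bM_\tl)$, we obtain
$$\Phi_k=\ee\Psi,\qquad\Psi\text{ smooth},\qquad\Psi(0)=(I_\tl/b)\,n\ne0 .$$

For $\ee>0$ we have $\Phi_k/|\Phi_k|=\Psi/|\Psi|$, and the right-hand side is smooth at $0$. The recursion therefore continues smoothly, with $P_{k-1}(0)=\rho_\tl+l_kn=\rho_\hd e^{\ii\varphi}$. Along the head it gives $P_j(0)=\rho_je^{\ii\varphi}$ and $\Phi_j(0)=-\sigma_je^{\ii\varphi}\ne0$ for $1\le j<k$. Finally $P_0(0)=\rho_0e^{\ii\varphi}$ and $\Phi_0(0)=-e^{\ii\varphi}\sum_{j<k}m_j\rho_j=0$.

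We have found a motion on some interval $[t_0,\infty)$. Its input is bounded, because $|u|=|\Phi_0(\ee)|/\ee$. Its tensions satisfy $\tau_k\to I_\tl/b$ and $\tau_j\sim\sigma_jt^2$ for $j\ne k$, so they are bounded below by a positive constant if $t_0$ is large. Moreover $\omega\sim t$ and $y\to0$.

By (A2.2), this motion can be preceded by a strictly taut motion starting at $x^*$. Dilate the whole by a factor so small that $u\in\frac12U$. The result still starts at $x^*$, has tensions bounded below by a positive constant, and satisfies $\omega\to\infty$ and $y\to0$. By \eqref{eq:ratchet} it enters $\OOO$.

By Lemma~\ref{lem:steer}, every state close enough to a given point of this motion can be steered onto the motion in unit time, with $u\in\frac34U$ and tensions bounded below by a positive constant. So the motion lies in $\Int(\AAA)$, its points in $\OOO$ lie in $\Int(\TTT)$, and the last assertion follows.
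\end{proof}

\section{Discussion}\label{sec:disc}

In the trap the cable forms a spinning loop: two straight parts cross near the centre, and link $k$ joins two of their ends. The straight parts carry tensions of order $\omega^2$. By \eqref{eq:norm} and \eqref{eq:gap}, link $k$ carries a tension at most of the order of the force bound. This link acts as a ratchet. When it pulls, it speeds the tail up, and it would have to push in order to brake. To reverse its lever arm the vehicle would have to deform the loop, and \eqref{eq:gap} shows that this makes the link go slack first. A stronger vehicle only moves our set $\OOO$ to higher speeds, of order $\sqrt R$.

Theorem~\ref{thm:rec} does not apply in the trap because $\tau_k/\nu^2$ cannot be kept away from zero there. Theorem~\ref{thm:trap} shows that the factor $\nu^2$ cannot be omitted from \eqref{eq:margin}, nor the bounded speed from Corollary~\ref{cor:rec}(i).

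In \cite{EL}, loss of manoeuvrability appears as a splitting of the admissible set. The trap is an obstruction of another kind, since it is reached from hover without leaving $\Int(\AAA)$. A controller that intervenes only on the boundary of $\AAA$ can thus allow an irreversible manoeuvre. Likewise, backward reachable sets of hover exhaust $\AAA_+$ for every rig that can hover, but for the cables of Theorem~\ref{thm:trap} they miss an open part of $\AAA$ at every horizon.

\section{Concluding Remarks and Future Research}\label{sec:concl}

For the free-flying rigs considered here, potential safety with the margin \eqref{eq:margin} is the same as recoverability with a margin, whatever the number of locations of the hybrid automaton. With a constant tension margin the two notions differ, already for a planar cable with three links.

Our recovery manoeuvre may spend a long time near free-fall, and so needs unobstructed space. The cart of \cite{EL} is not covered: its rail prevents the elimination of gravity, and dilation is no longer a symmetry. Constraints on altitude raise the same difficulty.

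We have not decided whether traps with non-empty interior exist for two links, or for cables in space. In space the two blocks can be shifted along the axis of rotation, which changes the lever arm of the unloaded link, so the present construction does not carry over.

\appendix
\section{Uniform Steering near Strictly Taut Motions}

Distances on $TQ$ are taken in the Sasaki metric, for which the distance from $(q,v)$ to $S_{1-\eta}(q,v)$ is at most $\eta|v|$.

\begin{lemma}\label{lem:steer}
Assume (A2.1), and let $h,R_0,\sigma>0$. There are $K,\bar\eta>0$ with the following property. Let $(x,u)$ be a motion on $[0,h]$ with $|v(0)|\le R_0$, $|u|\le R_0$ and $\tau_i\ge\sigma$ a.e. If $x_0'$ and $x_1'$ lie within distance $\eta\le\bar\eta$ of $x(0)$ and $x(h)$ respectively, then some motion $(x',u')$ on $[0,h]$ leads from $x_0'$ to $x_1'$ and satisfies, a.e.,
$$|u'-u|\le K\eta,\qquad\tau_i(x',u')\ge\sigma/2,\qquad|v'|\le|v|+1 .$$
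\end{lemma}

\begin{proof}
Give the ball $\{|u|\le R_0\}$ of $L^\infty$ its weak-$*$ topology, which is compact and metrisable. Solutions exist on $[0,h]$ and stay in a compact set, because $Q$ is compact and $|v|$ has bounded derivative. Since \eqref{eq:dyn} is affine in $u$, the trajectory depends continuously, in the uniform norm, on the data $(x(0),u)$. The tensions are also affine in $u$, so the inequalities $\tau_i\ge\sigma$ pass to weak-$*$ limits. The data of the motions in the statement therefore form a compact set $\mathcal M$.

Fix a point of $\mathcal M$. By (A2.1) there is a subspace $W\subset L^\infty$, of dimension $\dim TQ$, on which the derivative of the end point with respect to the input is an isomorphism. For $w\in W$, let $G(x_0,u,w)$ be the end point of the motion from $x_0$ with input $u+w$. Both $G$ and $\partial_wG$ are continuous in $(x_0,u,w)$, since the variational equation is again affine in $u$.

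The inverse function theorem with parameters now gives a neighbourhood of the fixed data, and constants $K'$ and $\eta'$, with this property: for $(x_0,u)$ in that neighbourhood, every point within distance $\eta\le\eta'$ of $G(x_0,u,0)$ equals $G(x_0,u,w)$ for some $w$ with $\|w\|_\infty\le K'\eta$.

Cover $\mathcal M$ by finitely many of these neighbourhoods. If $\bar\eta$ is small, $(x_0',u)$ lies in one of them. By Gronwall's lemma, $G(x_0',u,0)$ is within $O(\eta)$ of $x_1'$. We thus obtain $u'=u+w$ with $\|w\|_\infty=O(\eta)$, and the corresponding trajectory is within $O(\eta)$ of $x$, uniformly over $\mathcal M$. Decreasing $\bar\eta$ gives the last two inequalities.
\end{proof}

\end{document}
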